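\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cae}{c_{\mathrm{ae}}}
\newcommand{\cex}{c_{\mathrm{ex}}}
\newcommand{\ccov}{c_{\mathrm{cov}}}
\newcommand{\ER}{Erd\H{o}s-R\'{e}nyi}

\begin{document}
\title{Partial Recovery of \ER{} Graph Alignment\\ with No False Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two positively correlated \ER{} graphs on $n$ vertices, we ask for a set of $n+o(n)$ vertex pairs that contains the whole planted alignment.
This reverses the guarantee of the $k$-core alignment estimator, which finds $n-o(n)$ pairs contained in the alignment.
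Let $\lambda$ be the average degree of the true intersection graph and let $R$ be the factor by which correlation increases it.
We show that the reversed problem always needs $\lambda\ge\frac12\log n+\omega(1)$, and that the constant $\frac12$ is sharp when $R\to\infty$.
For graphs of equal density with $R=n^{\alpha+o(1)}$, $0<\alpha<1$ and $\frac{3}{2\alpha}$ not an integer, the threshold is $\frac12\log n+\frac12\lfloor\frac{3}{2\alpha}\rfloor\log\log n+O(1)$.
For graphs of equal density with constant $R$, we find the exponent of the number of false pairs needed at every point strictly between the almost exact and exact recovery thresholds.
This gives a sharp threshold, which is strictly below the one for exact recovery, equals the one for almost exact recovery when $R$ is near $1$, and exceeds it when $R$ is large.
\end{abstract}

An estimate of the correspondence between two graphs can include false pairs and it can omit true ones.
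Cullina, Kiyavash, Mittal, and Poor \cite{ckmp} showed that the first kind of error is cheap to eliminate.
For sufficiently correlated sparse graphs, their $k$-core alignment estimator returns almost every true pair and no false pair once the degree of the intersection graph diverges.
Eliminating both kinds of error requires degree $\log n$.

We determine the cost of eliminating only the second kind.
This is the guarantee needed when the output is a shortlist to be checked by other means, since a true pair left off the shortlist is never examined.
Our lower bounds show that the theorem of \cite{ckmp} cannot be extended to provide such a shortlist, and we give estimators that match them.
The result is a third threshold for graph alignment, in general different from those of almost exact and exact recovery.

\subsection*{Related work}
The correlated \ER{} model is due to Pedarsani and Grossglauser \cite{pg}.
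Cullina and Kiyavash found the exact recovery threshold for sparse graphs \cite{ck}.
Wu, Xu, and Yu found the sharp thresholds for both exact and almost exact recovery when the parent graph is dense \cite{wxy}.
At bounded degree, the recoverable fraction of the alignment was studied by Ganassali, Massouli\'e, and Lelarge \cite{gml}, Ding and Du \cite{dd}, Du \cite{du}, and Vassaux \cite{vassaux}.
Recovery without false pairs was extended to other models by Gaudio, R\'acz, and Sridhar \cite{grs} and R\'acz and Sridhar \cite{rs}, and Cheng, Wang, and Ying gave a near-quadratic time algorithm above Otter's threshold \cite{cwy}.
In these works the output is a matching.
They place our threshold somewhere between those of almost exact and exact recovery, and we know of no earlier result that locates it.

The two one-sided criteria are analogous to Forney's erasure and list decoding \cite{forney}.
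Once most vertices are aligned, our problem resembles a planted bipartite matching problem.
There, Ding, Wu, Xu, and Yang used alternating cycles to find the recovery threshold \cite{dwxy}, and Dai, Cullina, and Kiyavash studied the number of errors for Gaussian weights \cite{dck}.
We also use alternating paths and cycles.
The quantity that we must control is different: the size of a shortlist depends on how implausible the worst true pairs look.

\section{Model}
\subsection{Correlated graphs}
Let $\mu\subseteq\U_a\times\U_b$ be a uniformly random bijection between two sets of size $n$.
We call its pairs \emph{true} and all other pairs \emph{false}.
The graphs $G_a$ and $G_b$ have vertex sets $\U_a$ and $\U_b$.
Independently for each two true pairs $(u,v)$ and $(u',v')$, the edge indicators $(G_a(uu'),G_b(vv'))$ equal $(i,j)$ with probability $p_{ij}$.
Let
\[
q_a=p_{10}+p_{11},\qquad q_b=p_{01}+p_{11},\qquad \lambda=np_{11},\qquad \nu=nq_aq_b,\qquad R=\lambda/\nu .
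\]
We always assume positive correlation, which means $R>1$.
If the graphs are independent subsamples of an \ER{} parent graph, then $1/R$ is the density of the parent.
For $\lambda=O(\log n)$, the correlation condition of \cite{ckmp} is equivalent to $R\ge n^{\Omega(1)}$.

Keeping each edge of each graph independently with probability $t$ multiplies $\lambda$ by $t^2$ and preserves $R$.
We call this \emph{thinning}.
An estimator can thin its input, so for fixed $R$ a larger $\lambda$ can only help.

\subsection{Notation}
For a matching $\sigma\subseteq\U_a\times\U_b$, the aligned intersection $G_a\wedge_\sigma G_b$ has vertex set $\sigma$, with $(u,v)$ adjacent to $(u',v')$ when $G_a(uu')=G_b(vv')=1$.
Let $H=G_a\wedge_\mu G_b$.

A \emph{witness} for $(u,v)\in\U_a\times\U_b$ is a true pair $(y,y')$ with $G_a(uy)=G_b(vy')=1$.
The \emph{weight} $w(u,v)$ is the number of witnesses.
When we analyze a single alignment, we label the vertices so that $\mu$ is the identity.
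Then $w(u,u)$ is the degree of $u$ in $H$, and we regard a false pair $(u,v)$ as an arc from $u$ to $v$.
The mean weight is about $\lambda$ for a true pair and about $\nu$ for a false pair.

Logarithms are natural, $x^+=\max(x,0)$, and $\Poi(t,k)=e^{-t}t^k/k!$.
``With high probability'' means with probability $1-o(1)$.

\subsection{Covering a planted alignment}
\begin{definition}
A cover estimator is a possibly randomized map from $(G_a,G_b)$ to a set $S\subseteq\U_a\times\U_b$.
It succeeds with excess $s$ if $\mu\subseteq S$ and $|S|\le n+s$.
An excess $s=s(n)$ is \emph{achievable} if some estimator succeeds with probability $1-o(1)$, and \emph{impossible} if every estimator succeeds with probability $o(1)$.
\emph{Tight covering} is achievable if some excess $o(n)$ is achievable, and impossible if every excess $o(n)$ is impossible.
\end{definition}
Estimators know $p$, and their running time is not restricted.

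\subsection{Results}
\begin{theorem}\label{thm:half}
If $\lambda\le\frac12\log n+O(1)$, then tight covering is impossible.
If $R\to\infty$ and $\lambda\ge(\frac12+\epsilon)\log n$ for a fixed $\epsilon>0$, then it is achievable.
\end{theorem}

Isolated vertices of $H$ explain the constant $\frac12$.
They do not determine the next term.

\begin{theorem}\label{thm:poly}
Let $q_a=q_b$ and $R=n^{\alpha+o(1)}$, where $0<\alpha<1$ and $\frac3{2\alpha}$ is not an integer. Let
\[
J=\Big\lfloor\frac3{2\alpha}\Big\rfloor,\qquad \lambda^*=\frac12\log n+\frac J2\log\log n .
\]
Tight covering is achievable if $\lambda\ge\lambda^*+\omega(1)$ and impossible if $\lambda\le\lambda^*+O(1)$.
More precisely, if $\lambda=(\frac12+o(1))\log n$ and $\Lambda=n^2e^{-2\lambda}\lambda^J$, then every excess $\omega(\Lambda)$ is achievable and every excess $o(\Lambda)$ is impossible.
\end{theorem}

Now suppose that for constants $c>0$ and $r>1$,
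\begin{equation}\label{bounded}
\lambda=(c+o(1))\log n,\qquad R\to r,\qquad q_a+q_b\le n^{-\Omega(1)} .
\end{equation}
The last condition is automatic when $q_a=q_b$.
In that case, the thresholds in $c$ for almost exact and exact recovery are \cite{wxy}
\[
\cae=\frac{2}{\log r-1+1/r}\quad<\quad\cex=\frac1{(1-r^{-1/2})^2}.
\]
The weights of true and false pairs, divided by $\log n$, have the rate functions
\[
f(x)=x\log\frac xc-x+c,\qquad g(x)=x\log\frac{rx}{c}-x+\frac cr .
\]
The convex function $f+g$ has minimum $c/\cex$ at $c/\sqrt r$ and equals $2c/\cae$ at $c$.
So for $\cae\le c<\cex$ there is a unique $x_*\in(c/\sqrt r,c)$ with $f(x_*)+g(x_*)=1$.
Define
\begin{equation}\label{gamma}
\gamma(c,r)=\max\big\{\,2-g(x)-2f(y)\;:\;x\ge0,\ y\ge x_*,\ f(x)+2g(y)-2g(x_*)\le1\,\big\}.
\end{equation}
The choice $x=y=x_*$ gives $\gamma\ge g(x_*)\ge g(c/\sqrt r)>0$.

\begin{theorem}\label{thm:bounded}
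Assume \eqref{bounded} and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $\cae<c<\cex$, then excess $n^{\gamma+\epsilon}$ is achievable.
\item[(b)] If $\cae\le c<\cex$, then excess $n^{\gamma-\epsilon}$ is impossible.
\item[(c)] If $c<\cae$, then excess $n^{2-c/\cae-\epsilon}$ is impossible.
\end{enumerate}
\end{theorem}
In particular, the exponent of the optimal excess stays bounded away from zero as $c$ increases to the exact recovery threshold.

\begin{corollary}\label{cor:threshold}
Let $\ccov(r)=\inf\{c\in(\cae,\cex):\gamma(c,r)<1\}$.
Under \eqref{bounded}, tight covering is achievable if $c>\ccov$ and impossible if $c<\ccov$. Moreover,
\begin{enumerate}
\item[(i)] $\cae\le\ccov<\cex$ for every $r>1$;
\item[(ii)] $\ccov=\cae$ for all $r$ sufficiently close to $1$;
\item[(iii)] $\cae<11\le\ccov$ for $r=2$;
\item[(iv)] $(\cae,\ccov,\cex)\to(0,\frac12,1)$ as $r\to\infty$.
\end{enumerate}
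\end{corollary}
The achievability statements are proved in Section~\ref{sec:ach}, the converses in Section~\ref{sec:conv}, and Corollary~\ref{cor:threshold} in Appendix~\ref{app:threshold}.

\subsection{Proof outline}
The true pairs that are hardest to cover have low weight, and each of their two endpoints belongs to a heavy false pair.
Such a pair looks like a false pair joining two vertices that are correctly matched elsewhere.
An estimator that includes it must also include most false pairs of that appearance.
In \eqref{gamma}, $x$ is the low weight and $y$ is the weight of the two competitors.
The constraint says that such true pairs occur, and the objective counts the false pairs that resemble them.
In Theorem~\ref{thm:poly}, $J$ is the largest total weight of the two competitors.

For the converse, we make the resemblance exact by switching $\mu$ along an alternating cycle of bounded length (Lemma~\ref{lem:switch}).
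For achievability, we recover a core of $H$ with the estimator of \cite{ckmp} and use it to estimate all weights.
In the setting of Theorem~\ref{thm:bounded}, we then keep each pair that lies in a nearly optimal matching for a penalized weight.

\section{Achievability}\label{sec:ach}
\subsection{Recovering the core}
The $k$-core of $H$ is the largest vertex set $K$ that induces minimum degree at least $k$.
Let $\bar K$ be its complement.
We estimate it by a largest matching $\sigma$ for which $G_a\wedge_\sigma G_b$ has minimum degree at least $k$.

\begin{lemma}\label{lem:core}
Let $\lambda=(c+o(1))\log n$ with $c>0$, and suppose that one of the following holds, with $\kappa$ fixed.
\begin{enumerate}
\item[(i)] $R\to\infty$, $0<\kappa<c$, and $k=\lceil\kappa\log n\rceil$.
\item[(ii)] $R=n^{\alpha+o(1)}$ with $0<\alpha<1$, $\kappa=0$, and $k=\lceil15/\alpha\rceil$.
\item[(iii)] $R\to r$, $c/r<\kappa<c$, $g(\kappa)>2$, and $k=\lceil\kappa\log n\rceil$.
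\end{enumerate}
Let $L=\lceil3/f(\kappa)\rceil$ and let $B$ be the set of vertices of degree at most $k+L$ in $H$.
With high probability, the estimate is the restriction of $\mu$ to $K$, we have $\bar K\subseteq B$, and every pair has fewer than $L$ witnesses in $B$.
\end{lemma}
The proof, in Appendix~\ref{app:core}, adapts the argument of \cite{ckmp}.
In this section we work on the event of the lemma.
The estimator then knows $\hat w(u,v)$, the number of witnesses for $(u,v)$ in $K$, and $w-L\le\hat w\le w$.

We will use the following bound several times.
Fix a set $U$ of $O(1)$ vertices and condition on all edges inside $U$.
The edges leaving $U$ are independent, so for any $j$ vertices of $U$ the Chernoff bound gives
\begin{equation}\label{low}
\Pr[\text{all $j$ vertices are in }B\mid\text{edges inside }U]\le n^{-jf(\kappa)+o(1)} .
\end{equation}

\subsection{Diverging correlation ratio}
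\begin{proof}[Proof of achievability in Theorem~\ref{thm:half}]
Thin to $\lambda=c\log n$ with $c=\frac12+\epsilon$, and choose $\kappa\in(0,c)$ with $f(\kappa)>\frac12$.
Output the recovered core together with $\bar K\times\bar K$.
This set contains $\mu$.
Its excess is at most $|B|^2$, and $\E|B|\le n^{1-f(\kappa)+o(1)}=o(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:poly}]
Let $\lambda=(\frac12+o(1))\log n$, so that $\Lambda=n^{1+o(1)}$ and $\nu=n^{-\alpha+o(1)}$.
Apply Lemma~\ref{lem:core}(ii), for which $f(\kappa)=\frac12$.
For $u,v\in\bar K$, let
\[
\ell_a(u)=\max_{z\in\bar K}\hat w(u,z),\qquad \ell_b(v)=\max_{z\in\bar K}\hat w(z,v).
\]
Output the core and all $(u,v)\in\bar K\times\bar K$ such that $\hat w(u,v)\ge1$ or $\ell_a(u)+\ell_b(v)\le J$.

Suppose that $(v,v)$ is omitted.
Then $\hat w(v,v)=0$, and there are $u,z\in\bar K\setminus\{v\}$, possibly equal, with $\hat w(u,v)+\hat w(v,z)\ge J+1$.
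The witnesses counted here are distinct, because a witness for both arcs would be a witness for $(v,v)$.
By \eqref{low}, the expected number of these configurations is at most $n^{3/2+o(1)}\nu^{J+1}$.
This is $o(1)$ since $\alpha(J+1)>\frac32$.

Next we bound the excess.
The expected number of arcs in $B\times B$ that have a witness is at most $n^{1-\alpha+o(1)}=o(\Lambda)$.
Let $n_i$ be the number of $u\in\bar K$ with $\hat w(u,u)=i$.
Since $\ell_a(u)$ and $\ell_b(u)$ are at least $\hat w(u,u)$, the second rule selects at most $\sum_{i+j\le J}n_in_j$ pairs.
A vertex counted by $n_i$ has degree $i$ in $H$ or is an endpoint of an edge of $H$ inside $B$.
The expected numbers of such vertices are $O(ne^{-\lambda}\lambda^i)$ and at most $n^{o(1)}$, respectively.
By Markov's inequality, any excess $\omega(\Lambda)$ is achieved.

If $\lambda\ge\lambda^*+\omega(1)$, thin to $\min(\lambda,\lambda^*+\log\log n)$. Then $\Lambda=o(n)$.
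\end{proof}

\subsection{Joint distribution of the weights}
For a pair $e$, let $\lambda_e=\lambda$ if $e$ is true and $\lambda_e=\nu$ if $e$ is false.
Call a vertex set \emph{edgeless} if it spans no edge of either graph.

\begin{lemma}\label{lem:poisson}
Let $\lambda=\Theta(\log n)$ and $R(q_a+q_b)\le n^{-\Omega(1)}$.
Let $U$ be a set of $O(1)$ vertices and $\Pi\subseteq U\times U$.
For nonnegative integers $k_e=O(\log n)$, let $P(k)=\prod_{e\in\Pi}\Poi(\lambda_e,k_e)$.
\begin{enumerate}
\item[(a)] Uniformly over $k$ with $k_e=O(\lambda_e)$ for all $e$, the probability that $w=k$ on $\Pi$ is $(1+o(1))P(k)$.
This remains true if given subsets of $U$ are also required to be edgeless.
\item[(b)] Let $q_a=q_b$ and $R=n^{\alpha+o(1)}$ with $0<\alpha<1$.
Let $U$ be the union of two directed triangles, possibly equal, and let $\Pi$ consist of their arcs and the true pairs on $U$.
If $k$ is bounded and vanishes on the true pairs, then the probability that $w=k$ on $\Pi$ and both triangles are edgeless is $(1+o(1))P(k)$.
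\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:poisson}.

For the rest of the section, assume \eqref{bounded} with $\cae<c<\cex$.
Since $g(c)>2$, Lemma~\ref{lem:core}(iii) applies with $\kappa$ close to $c$.
Let $W=\hat w/\log n$.
The \emph{exponent} of a directed path or cycle on distinct vertices is
\[
\sum_{\text{vertices }z}\big(1-f(W(z,z))\big)-\sum_{\text{arcs }e}g(W(e)).
\]

\begin{lemma}\label{lem:count}
Fix an integer $j$, a real $t$, and $\delta>0$.
With high probability, at most $n^{t+\delta}$ paths and cycles with at most $j$ vertices have exponent at most $t$.
If $t<0$, then with high probability there are none.
\end{lemma}
\begin{proof}
With high probability all weights are at most $C\log n$, for a large constant $C$.
The functions $f$ and $g$ are uniformly continuous on $[0,C]$, so using $w$ in place of $\hat w$ changes each exponent by $o(1)$.
There are $(\log n)^{O(1)}$ possible weight vectors.
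By Lemma~\ref{lem:poisson}(a) and Stirling's formula, a weight vector of exponent $t'$ occurs $n^{t'+o(1)}$ times in expectation.
Markov's inequality finishes the proof.
\end{proof}

\subsection{Penalized matchings}
Let $\theta\in(x_*,c)$ and $\eta=f(\theta)+g(\theta)-1>0$.
For a matching $\sigma$ of any size and a pair $e$, define the score and the margin
\[
\Phi(\sigma)=\sum_{e'\in\sigma}(W(e')-\theta),\qquad \Delta(e)=\max_\sigma\Phi(\sigma)-\max_{\sigma\ni e}\Phi(\sigma).
\]
Our estimator is
\[
S=\{e:\Delta(e)\log r\le\gamma+3\epsilon\}.
\]

To choose $\theta$, define for $x,V_1,V_2\ge0$
\begin{align*}
h&=1-f(x)-g(\theta+V_1)-g(\theta+V_2)+2g(\theta),\\
\Gamma&=2-g(x)-f(\theta+V_1)-f(\theta+V_2),\\
m&=(\theta-x+V_1+V_2)\log r .
\end{align*}
Because $g-f$ is affine with slope $\log r$,
\begin{equation}\label{identity}
\Gamma=h+m-\eta .
\end{equation}
At $\theta=x_*$, the inequality $h\ge0$ implies $\Gamma\le\gamma$.
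Indeed, replacing $V_1$ and $V_2$ by their mean decreases neither $h$ nor $\Gamma$, and gives a feasible point of \eqref{gamma}.
The set $\{h\ge-1\}$ is bounded uniformly for $\theta$ near $x_*$.
By compactness, we can therefore fix $\theta$ so close to $x_*$ that $\eta<\min(\epsilon,1)$ and
\begin{equation}\label{choice}
h\ge-\eta\quad\Longrightarrow\quad\Gamma\le\gamma+\epsilon .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(a)]
Let $\tau=\frac12\log r$.
Since $\theta>c/\sqrt r$, we have $f'\ge-\tau$ and $g'\ge\tau$ on $[\theta,\infty)$.
Write $A(z)=(W(z,z)-\theta)^+$ for a vertex and $Q(e)=W(e)-\theta$ for an arc.
As $f$ decreases on $[0,\theta]$,
\begin{equation}\label{tangent}
f(W(z,z))\ge f(\theta+A(z))\ge f(\theta)-\tau A(z),\qquad
g(W(e))\ge g(\theta)+\tau Q(e)\ \text{ if }Q(e)\ge0 .
\end{equation}
The false pairs of a matching form disjoint directed paths and cycles, which we call its components.
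If a vertex $z$ is unmatched in both graphs, we can gain $A(z)$ by adding $(z,z)$ when its score is positive.
We call this \emph{restoring} $z$.

Let $j_0=\lceil3/\eta\rceil+1$.
By Lemma~\ref{lem:count} we may assume that, among paths and cycles with at most $2j_0+2$ vertices, none has exponent at most $-\eta$ and at most $n^{\gamma+4\epsilon}$ have exponent at most $\gamma+3\epsilon$.
The rest of the argument is deterministic.

\emph{Components are short.}
Let $\sigma$ maximize $\Phi$, possibly subject to containing one forced pair.
Every unforced arc of $\sigma$ has $Q\ge0$.
Suppose that $\sigma$ contains a path of $j_0$ unforced arcs.
Deleting them and restoring the interior vertices cannot raise the score.
So the sum of $Q$ over the arcs is at least the sum of $A$ over the interior vertices.
By \eqref{tangent}, the path has exponent at most $2-(j_0-1)\eta\le-1$, which is excluded.
Hence every component has at most $2j_0+2$ vertices.
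Likewise, a cycle of $j$ unforced arcs would have exponent at most $-j\eta$, so there is none.

\emph{Every true pair is in $S$.}
Let $\sigma$ be an unconstrained maximizer and suppose that $(v,v)\notin\sigma$.
The component of $v$ is a path made of two arms, one entering $v$ and one leaving it.
Either arm may be empty.

Consider a nonempty arm with arcs $e_1,\dots,e_j$ and further vertices $z_1,\dots,z_j$, numbered away from $v$.
Let
\[
D=\sum_{i=1}^jA(z_i)-\sum_{i=2}^jQ(e_i).
\]
We can detach the arm from $v$ by deleting $e_1$, which costs $Q(e_1)$.
We can also delete all of its arcs and restore all $z_i$, which costs $Q(e_1)-D$.
The cheaper option costs $V=Q(e_1)-D^+$, and $V\ge0$ because $\sigma$ is optimal.
By \eqref{tangent} and $g'\ge\tau$, the $e_i$ and $z_i$ contribute to the exponent of the path at most
\[
-j\eta+g(\theta)-g(\theta+Q(e_1))+\tau D\ \le\ g(\theta)-g(\theta+V).
\]
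For an empty arm, set $V=0$.

Let $V_1,V_2$ be the costs of the two arms and let $x=W(v,v)$.
Detaching both arms and adding $(v,v)$ shows that $\Delta(v,v)\log r\le m$.
The path has exponent at most $h$, so $h>-\eta$.
Then \eqref{identity} and \eqref{choice} give $m\le\gamma+\epsilon+2\eta\le\gamma+3\epsilon$, and $(v,v)\in S$.

\emph{Few false pairs are in $S$.}
Let $e=(u,v)\in S$ be false, let $x=W(e)$, and let $\sigma$ maximize $\Phi$ subject to containing $e$.
In the component of $e$, let $T$ be the sum of $Q$ over the arcs other than $e$, minus the sum of $A$ over the vertices other than $u$ and $v$.
Deleting those arcs and restoring those vertices keeps $e$, so $T\ge0$.

Without the constraint, we may delete only $e$, or delete the whole component and restore all of its vertices.
Thus
\[
\Delta(e)\ge\theta-x+(A(u)+A(v)-T)^+ .
\]
Choose $V_1\in[0,A(u)]$ and $V_2\in[0,A(v)]$ with sum $(A(u)+A(v)-T)^+$.
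Then $m\le\gamma+3\epsilon$ because $e\in S$.
Apart from $e$, $u$ and $v$, the component has at least as many arcs as vertices.
By \eqref{tangent}, its exponent is at most
\[
2-g(x)-f(\theta+A(u))-f(\theta+A(v))-\tau T\ \le\ \Gamma .
\]
The last step uses $f'\ge-\tau$ and $A(u)+A(v)-V_1-V_2\le T$.
If $h\ge0$, then $\Gamma\le\gamma+\epsilon$ by \eqref{choice}.
If $h<0$, then $\Gamma\le m\le\gamma+3\epsilon$ by \eqref{identity}.

So every false pair of $S$ lies on one of at most $n^{\gamma+4\epsilon}$ short paths or cycles.
The excess is $O(n^{\gamma+4\epsilon})$, and $\epsilon$ was arbitrary.
\end{proof}

\section{Converse}\label{sec:conv}
We may fix the randomness of the estimator.
We may also assume that $|S|\le n+s$ always holds, by replacing larger outputs with the empty set.

\subsection{Counting bounds}
The first bound uses isolated vertices, as do the converses in \cite{ck,ckmp}.

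\begin{proof}[Proof of the converse in Theorem~\ref{thm:half}]
We can write $G_a=F\cup F_a$ and $G_b=\mu(F)\cup F_b$, where $\mu,F,F_a,F_b$ are independent and the three graphs are \ER{} with densities
\[
1-\frac{(1-q_a)(1-q_b)}{p_{00}},\qquad 1-\frac{p_{00}}{1-q_b},\qquad 1-\frac{p_{00}}{1-q_a}.
\]
These choices reproduce $q_a$, $q_b$ and $p_{00}$.
The first density is positive because $R>1$, and it is at most $p_{11}$ because every edge of $F$ is common.
By the second moment method, $F$ has $I=\Omega(\sqrt n)$ isolated vertices with high probability.

Condition on $F,F_a,F_b$ and on $\mu$ outside those vertices.
This determines $S$, and the rest of $\mu$ is a uniform bijection between two known sets of size $I$.
Success is possible only if $S$ has at most $I+s$ pairs between these sets.
In that case some vertex has at most $(I+s)/I$ candidates.
So the conditional probability of success is at most $(I+s)/I^2$, which is $o(1)$ for $s=o(n)$.
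\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(c)]
We may assume that $\epsilon<1-c/\cae$.
Let $\iota$ be the log-likelihood ratio of $(G_a,G_b)$ given $\mu$ against independent graphs with the same marginals.
It is a sum of $\binom n2$ independent terms.
Under \eqref{bounded}, each term has mean $p_{11}(\log r-1+1/r+o(1))$ and variance $O(p_{11})$.
So $\iota\le t:=(c/\cae+\epsilon/2)\,n\log n$ with high probability.
By the inequality of arithmetic and geometric means, $S$ contains at most $(|S|/n)^n$ bijections.
A change of measure gives
\[
\Pr[\mu\subseteq S]\le\Pr[\iota>t]+\frac{e^t\,(2n^{1-c/\cae-\epsilon})^n}{n!}=o(1).\qedhere
\]
\end{proof}

\subsection{Switching the alignment}
Fix $\ell\ge3$ and nonnegative integers $a_i,b_i$, indexed modulo $\ell$.

\begin{definition}
A \emph{ring} consists of distinct $u_0,\dots,u_{\ell-1}\in\U_a$ spanning no edge of $G_a$ and distinct $v_0,\dots,v_{\ell-1}\in\U_b$ spanning no edge of $G_b$, such that
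\[
w(u_i,v_i)=a_i,\qquad w(u_i,v_{i+1})=b_i\qquad\text{for all }i.
\]
It has type 1 if all pairs $(u_i,v_i)$ are true, and type 2 if all pairs $(u_i,v_{i+1})$ are true.
Its \emph{marked pair} is $(u_0,v_1)$.
\end{definition}
Let $N_t$ be the number of rings of type $t$.
Let $Z$ be the number of ordered pairs of type 1 rings, possibly equal, that have the same marked pair.

\begin{lemma}\label{lem:switch}
If all $p_{ij}$ are positive and $\E N_1>0$, then every estimator succeeds with excess $s$ with probability at most
\[
\frac{\sqrt{\Var N_2}}{\E N_2}+\frac{\sqrt{(s+\ell)\E Z}}{\E N_1}.
\]
\end{lemma}
\begin{proof}
Given a ring of type 1, replace the pairs $(u_i,v_i)$ of $\mu$ by the pairs $(u_i,v_{i+1})$ and leave the graphs unchanged.
All witnesses for pairs in the ring lie outside it, so it becomes a ring of type 2.
This is a bijection between the two kinds of triples (graphs, alignment, ring).
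For fixed graphs, the probability of an outcome is proportional to $(p_{11}p_{00}/p_{10}p_{01})^{|E(H)|}$.
The switch changes $|E(H)|$ by $\sum_ib_i-\sum_ia_i$, so it multiplies every probability by the same constant.

Let $Y_t$ count the rings of type $t$ for which $S$ contains the marked pair and all true pairs outside the ring.
The switch preserves this property, so
\[
\frac{\E Y_1}{\E N_1}=\frac{\E Y_2}{\E N_2}.
\]
If $\mu\subseteq S$, then $Y_2=N_2$.
Hence $\E Y_2\ge\Pr[\mu\subseteq S]\,\E N_2-\sqrt{\Var N_2}$.
If $Y_1>0$, then $S$ contains at least $n-\ell$ true pairs and so at most $s+\ell$ false ones.
The marked pair of a type 1 ring is false, so the Cauchy-Schwarz inequality gives $Y_1\le\sqrt{(s+\ell)Z}$.
Taking expectations proves the lemma.
\end{proof}

To compute the moments, let $\mu$ be the identity.
A ring is then a copy of a weighted directed cycle on an edgeless set.
For type 1, vertex $i$ has weight $a_i$ and the arc $i\to i+1$ has weight $b_i$.
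For type 2, vertex $i$ has weight $b_i$ and the arc $i\to i-1$ has weight $a_i$.
Call these cycles $C_1$ and $C_2$.

Define the \emph{mass} of a subgraph of $C_t$ as the product of $n\Poi(\lambda,k)$ over its vertices and $\Poi(\nu,k)$ over its arcs, where $k$ is the prescribed weight.
Let $\Lambda_1$ be the least mass of a subgraph of $C_1$ that contains the arc $0\to1$.
Let $\Lambda_2$ be the least mass of a nonempty subgraph of $C_2$.

In both applications below, Lemma~\ref{lem:poisson} covers one copy of $C_t$ and the union of any two compatible copies.
The usual second moment calculation for subgraph counts \cite{jlr} then applies.
First, $\E N_t$ is asymptotic to the mass of $C_t$.
Disjoint pairs of copies contribute $(1+o(1))(\E N_t)^2$ to $\E N_t^2$.
Pairs that share a given nonempty subgraph contribute $O((\E N_t)^2)$ divided by its mass.
There are boundedly many ways to overlap, and the pairs counted by $Z$ share the arc $0\to1$.
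So Lemma~\ref{lem:switch} gives
\begin{equation}\label{master}
\Pr[\text{success}]\le o(1)+O\big(\Lambda_2^{-1/2}\big)+O\Big(\sqrt{(s+\ell)/\Lambda_1}\Big).
\end{equation}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:poly}]
Let $\lambda=(\frac12+o(1))\log n$, so that $R(q_a+q_b)=n^{-(1-\alpha)/2+o(1)}$.
Take
\[
\ell=3,\qquad (a_0,a_1,a_2)=(\lceil J/2\rceil,\lfloor J/2\rfloor,0),\qquad (b_0,b_1,b_2)=(0,0,0).
\]
Lemma~\ref{lem:poisson}(a) covers type 1 and Lemma~\ref{lem:poisson}(b) covers type 2.
A vertex of bounded weight $j$ has mass $\Theta(ne^{-\lambda}\lambda^j)=n^{1/2+o(1)}$.
An arc of weight $j$ contributes a factor $n^{-\alpha j+o(1)}$, and this factor is $1-o(1)$ for $j=0$.
Hence $\Lambda_1=\Theta(\Lambda)$.

Subgraphs of $C_2$ with one, two and three vertices have masses at least $n^{1/2-o(1)}$, $n^{1-\alpha a_0-o(1)}$ and $n^{3/2-\alpha J-o(1)}$.
We have $\alpha J<\frac32$ because $\frac3{2\alpha}$ is not an integer.
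Also $\alpha a_0<1$, since $a_0=1$ for $J=1$ and $a_0\le2J/3$ for $J\ge2$.
So $\Lambda_2\to\infty$, and \eqref{master} shows that excess $o(\Lambda)$ is impossible.

For $\lambda=\lambda^*+C$ with $C$ constant, we have $\Lambda=\Theta(n)$, so tight covering is impossible.
Because $\alpha<1$, a model with this $\lambda$, equal densities and the given $R$ exists.
Every model with smaller $\lambda$, equal densities and the same $R$ is a thinning of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(b)]
We may assume that $\epsilon<\gamma$.
The last constraint in \eqref{gamma} is convex and holds strictly at $(c,x_*)$.
So there is a feasible $(x,y)$ at which it holds strictly and
\[
\Gamma_0:=2-g(x)-2f(y)>\gamma-\epsilon/2 .
\]
Since $g(x_*)=1-f(x_*)$, we can choose $\theta\in(c/\sqrt r,x_*)$ close enough to $x_*$ that
\[
h_0:=1-f(x)+2\big(1-f(\theta)-g(y)\big)>0 .
\]
From $\theta<x_*\le y$ we also have
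\[
\eta_0:=1-f(\theta)-g(\theta)>0,\qquad 1-f(\theta)-g(y)\le0 .
\]
Fix $\ell$ with $(\ell-3)\eta_0\ge g(\theta)$.
Let $a_0=a_1=\lfloor y\log n\rfloor$ and $b_0=\lfloor x\log n\rfloor$, and let all other weights be $\lfloor\theta\log n\rfloor$.
Lemma~\ref{lem:poisson}(a) covers both types.
A vertex of weight $\lfloor t\log n\rfloor$ contributes $n^{1-f(t)+o(1)}$ to a mass, and an arc of that weight contributes $n^{-g(t)+o(1)}$.

We check the exponents of the masses.
A proper subgraph of a cycle is a disjoint union of paths.
A path with only $\theta$-weights has exponent at least $1-f(\theta)>0$.
Extending any path by an arc and a vertex with $\theta$-weights adds $\eta_0$.

In $C_1$, the arc $0\to1$ with its endpoints has exponent $\Gamma_0$.
The whole cycle has exponent $\Gamma_0+(\ell-2)\eta_0-g(\theta)\ge\Gamma_0$.
So $\Lambda_1\ge n^{\Gamma_0-o(1)}$.

In $C_2$, vertex $0$ carries the $x$-weight and its two incident arcs carry the $y$-weights.
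Every path containing vertex $0$ has exponent at least $h_0$.
The whole cycle has exponent $h_0+(\ell-3)\eta_0-g(\theta)\ge h_0$.
So $\Lambda_2\to\infty$, and \eqref{master} is $o(1)$ for $s=n^{\gamma-\epsilon}$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
We use the degree sum and the path and cycle decomposition from \cite{ckmp}.
Fix a matching of $d=\beta n$ false pairs and add all true pairs compatible with it.
Let $M$ be the total degree of the false pairs in the resulting aligned intersection.
If some matching with this false part has minimum degree at least $k$, then $M\ge kd$.
There are at most $n^{2d}/d!$ choices of the false part.

The variable $M$ is a sum of indicators $G_a(uu')G_b(vv')$.
At most $d(n-d)$ of them have coefficient $1$, and at most $d^2/2$ have coefficient $2$.
Represent each by an arrow from $\{u,u'\}$ to $\{v,v'\}$.
The arrows form disjoint paths and cycles.
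At most $d/2$ are loops, because a loop requires two false pairs $(u,v)$ and $(v,u)$.
All indicators along a path of $j$ arrows equal one with probability $q_aq_bp_{11}^{j-1}$.
For a cycle of $j$ arrows the probability is $p_{11}^j$.

Let $1\le z\le n^{1/5}$.
Write $z^M=\prod(1+(z^i-1)X)$, where $X$ ranges over the indicators and $i$ is the coefficient of $X$, and expand over sets of arrows.
The connected pieces of any set are independent.
So $\log\E z^M$ is at most the sum of the expected terms over nonempty connected sets.
Since $q_aq_b\le p_{11}$, loops and sets of two or more arrows contribute $O(dz^2p_{11}+dnz^4p_{11}^2)=o(d)$.
Therefore, uniformly in $d$,
\begin{equation}\label{chernoff}
\frac1d\log\Pr[M\ge kd]\le\nu\Big((1-\beta)(z-1)+\beta\,\frac{z^2-1}2\Big)-k\log z+o(1).
\end{equation}

Take $z=e^{3/\kappa}$ in case (i) and $z=n^{\alpha/5}$ in case (ii).
Then \eqref{chernoff} is at most $-(3-o(1))\log n$, and the union bound is $o(1)$.

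In case (iii), first take $z=\kappa r/c$.
Then \eqref{chernoff} is at most $-(g(\kappa)-O(\beta)-o(1))\log n$.
This suffices for $\beta\le\beta_0$, where $\beta_0$ is a small constant.
For $\beta>\beta_0$, take $z^2=\kappa r/c$ and use $z-1\le(z^2-1)/2$.
Now \eqref{chernoff} is at most $-(g(\kappa)/2-o(1))\log n$, while $n^{2d}/d!\le(en/\beta_0)^d$.
As $g(\kappa)>2$, the union bound is again $o(1)$.

Thus with high probability every matching of minimum degree at least $k$ lies in $\mu$, and the largest is the core.

By \eqref{low}, the probability that some pair has $L$ witnesses in $B$ is at most $n^2\lambda^Ln^{-Lf(\kappa)+o(1)}=o(1)$.
For true pairs, this says that every vertex has fewer than $L$ neighbors in $B$ in the graph $H$.
So the complement of $B$ induces minimum degree at least $k$, and $\bar K\subseteq B$.\qed

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}
Let $w^U$ count only witnesses outside $U$.
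For $F\subseteq\Pi$, let $\pi_F$ be the probability that a given $y\notin U$ witnesses exactly the pairs of $F$ among those of $\Pi$.
Let $\xi=R(q_a+q_b)$.
Given that $y$ witnesses one pair, witnessing another requires a further edge, whose conditional probability is at most $\xi$.
Hence
\[
n\pi_{\{e\}}=\lambda_e(1+O(\xi)),\qquad\sum_{|F|\ge2}n\pi_F=O(\lambda\xi)=o(1).
\]
The numbers $m_F$ of outside vertices with each pattern $F$ are multinomial.
For any values with $\sum_{F\ne\varnothing}m_F=O(\log n)$, their joint probability is $(1+o(1))\prod_{F\ne\varnothing}\Poi(n\pi_F,m_F)$.

On the event $w^U=k$, the counts with $|F|\ge2$ determine the others through
\[
m_{\{e\}}=k_e-\sum_{F\ni e,\,|F|\ge2}m_F .
\]
The term in which all counts with $|F|\ge2$ vanish is $(1+o(1))P(k)$.
For the other terms, use
\begin{equation}\label{shift}
\Poi(\lambda_e,k_e-j)\le(k_e/\lambda_e)^j\Poi(\lambda_e,k_e).
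\end{equation}
Summing over all terms gives
\begin{equation}\label{sandwich}
1-o(1)\le\frac{\Pr[w^U=k]}{P(k)}\le(1+o(1))\exp\bigg(\sum_{|F|\ge2}n\pi_F\prod_{e\in F}\frac{k_e}{\lambda_e}\bigg).
\end{equation}
The edges inside $U$ are independent of $w^U$, and $U$ is edgeless with probability $1-o(1)$.
This proves the lower bounds in (a) and (b).

In case (a), the sum in \eqref{sandwich} is $o(1)$.
If $U$ is not edgeless, the required values of $w^U$ decrease by $O(1)$.
By \eqref{shift}, this raises their probability by at most a bounded factor.
These outcomes therefore contribute $o(P(k))$.

In case (b), let $q=q_a=q_b$ and note that $q/\nu=n^{-(1-\alpha)/2+o(1)}=o(1)$.
Only sets $F$ made of arcs contribute to the sum in \eqref{sandwich}.
A witness for consecutive arcs $(u,v)$ and $(v,z)$ also witnesses $(v,v)$, so $\pi_F=0$ if $F$ contains such arcs.
Any two arcs of a triangle are consecutive.
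The remaining sets $F$ therefore consist of two arcs with at least three distinct endpoints.
Each contributes $O(nq^3/\nu^2)=O(q/\nu)=o(1)$.

Finally, suppose that the two graphs have $t\ge1$ edges in total inside $U$.
None is common to both graphs, since the true pairs have weight zero.
So the configuration has probability at most $q^t$.
Both triangles are edgeless, so each of these edges has exactly one endpoint in each triangle.
It can be used by at most one arc and witness of each triangle.
A witness inside $U$ uses two edges, so the required values of $w^U$ decrease by at most $t$ in total.
By \eqref{shift}, the configuration contributes $O((q/\nu)^t)P(k)=o(P(k))$.\qed

\section{Proof of Corollary~\ref{cor:threshold}}\label{app:threshold}
\emph{Monotonicity.}
The value of \eqref{gamma} is unchanged if the feasible set is enlarged to
\begin{equation}\label{enlarged}
x\ge0,\qquad y\ge c/r,\qquad f(x)+2(g(y)-g(x_*))^+\le1,
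\end{equation}
because any $y<x_*$ can be raised to $x_*$.
Write $f(ct)=cf_1(t)$ and $g(ct)=cg_1(t)$, where $f_1$ and $g_1$ depend only on $r$.
Then $(2-\gamma)/c$ is the minimum of $g_1(x)+2f_1(y)$ over
\[
x\ge0,\qquad y\ge1/r,\qquad f_1(x)+2\big(g_1(y)-g_1(x_*/c)\big)^+\le1/c .
\]
The point $x_*/c$ solves $f_1+g_1=1/c$ on the increasing branch, so it decreases with $c$, and so does $g_1(x_*/c)$.
The feasible set therefore shrinks, and $(2-\gamma)/c$ is nondecreasing on $[\cae,\cex)$.

\emph{An upper bound on $\gamma$.}
For $0<t<1$, let $\psi(t)=\min_x\big(tf(x)+(1-t)g(x)\big)$.
Add $t$ times the objective in \eqref{gamma} to $1-t$ times the slack in its last constraint.
This gives
\begin{equation}\label{dual}
t\gamma\le1+t+2(1-t)g(x_*)-2\psi(t)-\psi(1-t).
\end{equation}

\emph{Part (i).}
As $c\uparrow\cex$, we have $x_*\to\cex/\sqrt r$ and $\psi(\frac12)\to\frac12$.
With $t=\frac12$, \eqref{dual} gives $\gamma\le2g(x_*)+o(1)$.
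At the limit point, $f+g=1$ and $g-f=\cex(r^{-1/2}\log r-1+1/r)<0$.
So $2g<1$ there, and $\gamma<1$ for $c$ close to $\cex$.

\emph{The threshold.}
If $c>\ccov$, thin to some $c'\in(\cae,\cex)$ with $c'<c$ and $\gamma(c',r)<1$, and apply Theorem~\ref{thm:bounded}(a).
If $\cae\le c<\ccov$, choose $c'\in(c,\ccov)$.
Then $\gamma(c',r)\ge1$, monotonicity gives $\gamma(c,r)>1$, and Theorem~\ref{thm:bounded}(b) applies.
If $c<\cae$, use Theorem~\ref{thm:bounded}(c).

\emph{Part (ii).}
As $r\to1$, we have $c(1-1/r)^2\to4$ uniformly for $c\in[\cae,\cex]$.
Under the substitution $x=c/r+z(c-c/r)$, the functions $f$ and $g$ converge uniformly on $z\in[0,1]$ to $2(1-z)^2$ and $2z^2$.
The sum of these limits equals $1$ only at $z=\frac12$.
Hence $g(x_*)\to\frac12$ and $\psi(t)\to2t(1-t)$.
With $t=\frac35$, \eqref{dual} gives $\gamma\le\frac{14}{15}+o(1)$ throughout $(\cae,\cex)$.

\emph{Part (iii).}
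For $r=2$ we have $\cae<10.4$ and $\cex>11.6$.
At $c=11$,
\[
f(8.4)<0.335,\qquad g(8.4)<0.658,\qquad f(6.7)<0.979,\qquad g(6.7)<0.123 .
\]
So $8.4<x_*$, the point $(6.7,8.4)$ satisfies \eqref{enlarged}, and $\gamma(11,2)>1.2$.
Monotonicity gives $\ccov\ge11$.

\emph{Part (iv).}
The limits of $\cae$ and $\cex$ are immediate, and Theorem~\ref{thm:half} gives $\ccov\ge\frac12$.
Fix $c\in(\frac12,1)$ and let $r\to\infty$.
Every feasible $y$ in \eqref{gamma} has $g(y)\le\frac32$, which forces $y\to0$ and $f(y)\to c$.
So $\gamma\le2-2c+o(1)<1$, and $\ccov\le c$ for large $r$.\qed

\end{document}
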